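# Budgeted Data Exchange on Planar Pose Graphs: When the Factor 1 − 1/e Can Be Beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that may broadcast only $b$ equally sized observations must choose which potential loop closures to verify. Greedy selection attains $1-1/e$ of the optimum for every monotone submodular objective. We ask whether the shape of the pose graph allows more for the estimation objectives used in SLAM. For tree-connectivity with proportional rotational and translational precisions, we prove a dichotomy. On unrestricted pose graphs, $1-1/e$ is optimal unless P = NP. On planar pose graphs, and on any class excluding a fixed minor, there is a polynomial-time approximation scheme, with no bound on edge weights or on the number of candidates per observation. Without proportionality, planar instances have no such scheme unless P = NP. We also give a scheme for the full D-criterion when each observation has boundedly many candidates, each candidate has boundedly many crossings, and the prior graph has $O(b)$ crossings and independent cycles. The main tool is a separator theorem for information gain.

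## I. Introduction

In collaborative SLAM, a potential inter-robot loop closure can be verified once either of its two observations has been broadcast. Tian, Khosoussi, Giamou, How and Kelly [1] study which observations to broadcast under a budget. They show that a monotone submodular objective on loop closures induces one on observations. Greedy selection therefore attains $1-1/e$ of the optimum when observations have equal size.

This argument does not use the map. Yet tree-connectivity, one of the objectives of [1], is designed for robots moving in the plane, and the experiments of [1] take place on streets and grids. It is natural to ask: *does a planar pose graph make it easier to decide what to broadcast?*

Planar separators do not answer this directly, for two reasons. First, loop closures interact over long distances through the prior graph, which may be arbitrarily larger than the budget. Marginalizing out the unused poses can destroy planarity. Second, one broadcast verifies a whole star of loop closures. Its value may come from one very informative direction, from many weak ones, or from any mixture of the two.

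We show that the answer is yes when precisions are proportional. We write the gain as an approximate sum of layers, one for each halving of the candidate weights. Each layer lives on a minor of the prior graph, and these minors are nested and have small total size. A single partition of the observations then cuts all the layers cheaply. It follows that a few greedy rounds, followed by local search, come arbitrarily close to the optimum. Two hardness results show that neither the excluded minor nor the proportionality can simply be dropped.

*Notation.* Logarithms are natural unless marked otherwise. We write $t(G)$ for the weighted number of spanning trees of $G$, and $f(v)$ for $f(\{v\})$. NMS means normalized, monotone and submodular. A PTAS returns $1-\epsilon$ of the optimum in polynomial time for each fixed $\epsilon>0$. Constants in $O_h(\cdot)$ depend only on $h$.

## II. Related Work

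Giamou et al. [2] connected data exchange to vertex covers. The budgeted problem is from [1], and [3] adds a budget on verification. Khosoussi et al. [4] obtained the factor $1-1/e$ for maximizing tree-connectivity by adding individual edges. Li et al. [5] achieved essentially this factor in nearly linear time and ruled out a PTAS on general graphs unless P = NP. We know of no better published factor for either problem on planar graphs with arbitrary weights and budgets. For a different objective, mean squared prediction error, Mahalanabis and Štefankovič [6] give an approximation scheme on Gaussian fields of bounded treewidth.

Our closest technical predecessor is Li and Schild [7]. They show that a reweighted minor with $O(d\log d/\delta^2)$ edges preserves the energies of a $d$-dimensional space of demands within $1\pm\delta$. The random step in our Lemma 2, which deletes, contracts or reweights an edge, is adapted from theirs. In our setting the dimension is unbounded, so we control a sum of bounded functions of eigenvalues instead.

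The analysis of local search through separators follows Mustafa and Ray [8]. Chaplick et al. [9] extended that method to cardinality-constrained coverage, including maximum vertex cover on minor-free graphs. We borrow their idea of merging parts into balanced swaps. Their analysis requires each covered element to be accounted for by an edge of a separable graph, and a determinant has no such local description.

## III. Problem Formulation

### A. Budgeted Exchange

The *prior graph* $G_0$ is a connected graph on the set $P$ of all poses. Its edges are the measurements available before the rendezvous. The *exchange graph* $(V_{\mathsf x},E_{\mathsf x})$ has one vertex for each observation, which we identify with its pose, and one *candidate* edge for each potential loop closure. The *pose graph* is $G=G_0+E_{\mathsf x}$. Parallel edges are allowed in $G$, and all input numbers are rational and written in binary.

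Let $\mathsf{edges}(S)$ be the set of candidates incident to $S\subseteq V_{\mathsf x}$. Throughout, observations have equal size and $b\le m=|V_{\mathsf x}|$. The task is to approximate
$$\mathrm{OPT}=\max\{f(S):|S|\le b\}.$$
By [1, Theorem 2], any guarantee transfers to selecting a set of candidates with a vertex cover of size at most $b$.

### B. Objective Functions

Our objectives have the form
$$f(S)=\log\det(M+H_S)-\log\det M,\qquad H_S=\sum_{e\in\mathsf{edges}(S)}H_e, \tag{1}$$
with $M\succ0$ and $H_e\succeq0$. They are NMS [1]. The residual $f_X(S)=f(X\cup S)-f(X)$ again has this form, with $\mathsf{edges}(X)$ moved into the prior.

*1) D-criterion.* In $f_{\rm FIM}$, the matrix $M$ is the prior information matrix. Each $H_e$ is the information matrix of $e$ multiplied by its probability $p(e)$. A pose has at most six coordinates, the nonzero off-diagonal blocks of $M$ correspond to prior edges, and $H_e$ is supported on the ends of $e$.

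*2) Tree-connectivity.* Given positive edge weights, let
$$f_{\rm tree}(S)=\log\frac{t(G_0+\mathsf{edges}(S))}{t(G_0)}.$$
By the matrix-tree theorem, this is (1) for reduced Laplacians. The objective $f_{\rm WST}$ of [1] is twice this gain for the translational precisions, plus this gain for the rotational precisions. Its expectation over independent candidates amounts to multiplying each candidate weight by $p(e)$. Thus $f_{\rm WST}$ also has the block structure of $f_{\rm FIM}$.

### C. Classes of Instances

**Definition 1 (Proportional precisions).** Precisions are *proportional* if the ratio of rotational to translational precision is the same on all edges. Then $f_{\rm WST}=3f_{\rm tree}$.

This holds, for example, when all measurement covariances are scalar multiples of one block-isotropic covariance. The multiples may be arbitrary.

**Definition 2 (Sparse instance).** An instance is *$\Delta$-sparse* if $G$ has a drawing in the plane such that:

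- each observation has at most $\Delta$ candidates, and each candidate has at most $\Delta$ crossings;
- $G_0$ has at most $\Delta b$ edges outside a spanning tree, and at most $\Delta b$ crossings among its own edges.

Such instances need not exclude any fixed minor.

## IV. Algorithm and Theoretical Guarantees

The *excess* of a partition $Z=\bigcup_iZ_i$ is $\sum_i f(Z_i)-f(Z)$. For two parts with no common candidate, it is twice the mutual information between their measurements in the Gaussian model behind (1).

**Theorem 1 (Information separator).** Let $G$ be $K_h$-minor-free with arbitrary positive weights, and let $f=f_{\rm tree}$. Let $Z$ be a set of $k\ge2$ observations with $f(v)\le\tau$ for all $v\in Z$. Then $Z$ has a partition into two parts, each of size at most $2k/3$, whose excess is
$$O_h\big((\tau+\log k)\,k^{6/7}\big).$$

For given $\tau$, the bound does not depend on the number of poses, the degrees or the weights. All proofs are in the appendix, and Table I lists the consequences.

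**Table I.** Polynomial-time factors for equally sized observations. Negative entries assume P ≠ NP.

| Objective | Instances | Factor |
|---|---|---|
| $f_{\rm WST}$, proportional | all | $1-1/e$ [1], optimal by Theorem 4(a) |
| $f_{\rm WST}$, proportional | $K_h$-minor-free, fixed $h$ | $1-\epsilon$, Theorem 2 |
| $f_{\rm WST}$, any precisions | planar | no PTAS, Theorem 4(b) |
| $f_{\rm FIM}$ or $f_{\rm WST}$, any precisions | $\Delta$-sparse, fixed $\Delta$ | $1-\epsilon$, Theorem 3 |

### A. Approximation Algorithm

Algorithm 1 in the appendix computes the greedy solution and freezes its first $\lceil\epsilon b\rceil$ observations. It improves the rest by swapping at most $s$ observations at a time. Freezing makes every remaining marginal gain small, which supplies the parameter $\tau$. The algorithm needs no drawing and computes no separator.

**Definition 3 (Divisible instance).** An instance of (1) is *$C$-divisible*, where $C\ge1$, if the following holds. Take any disjoint $X,Z\subseteq V_{\mathsf x}$ with $|X|\le b$ and $|Z|\le2b$, any $\tau\ge0$ with $f_X(v)\le\tau$ on $Z$, and any integer $r\ge1$. Then:

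- **(D1)** $Z$ has a partition into parts of size at most $r$ whose $f_X$-excess is at most $C(\tau+1)\,b\,r^{-1/8}$.
- **(D2)** Deleting some set of at most $Cb/\sqrt r$ vertices from the exchange graph induced on $Z$ leaves components of size at most $r$.

**Lemma 1.** Let $0<\epsilon\le1/8$. There is $s=(C/\epsilon)^{O(1)}$ such that, on every $C$-divisible instance, Algorithm 1 returns a set of value at least $(1-8\epsilon)\mathrm{OPT}$.

**Theorem 2.** For every fixed $h$, budgeted exchange with equally sized observations has a PTAS for $f_{\rm tree}$ on $K_h$-minor-free pose graphs. The same therefore holds for $f_{\rm WST}$ with proportional precisions.

**Corollary 1.** For every fixed $h$, maximizing the gain in $\log t$ by adding $b$ individual candidate edges to a connected graph [4, 5] has a PTAS, provided the graph together with all candidates is $K_h$-minor-free.

When the prior graph has few cycles, the same algorithm handles arbitrary covariances and some crossings.

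**Theorem 3.** For every fixed $\Delta$, budgeted exchange with equally sized observations has a PTAS for $f_{\rm FIM}$ and for $f_{\rm WST}$ on $\Delta$-sparse instances.

### B. Computational Complexity

Let $X$ be the frozen set. Each accepted swap gains more than $\epsilon f(X)/b$, and $\mathrm{OPT}\le bf(X)$. Hence there are at most $b^2/\epsilon$ swaps, each found among $m^{O(s)}$ possibilities.

When $1/\epsilon$ is an integer, the acceptance test compares one ratio of determinants with the $(b/\epsilon)$-th power of another. It can be evaluated exactly in polynomial time. The polynomial bounding $s$ has very high degree, so we make no claim of practical speed.

### C. Hardness

**Theorem 4.** Unless P = NP, the following hold for $f_{\rm WST}$ with equally sized observations.

(a) No polynomial-time algorithm attains $1-1/e+\epsilon$ for any fixed $\epsilon>0$. This holds for two robots whose prior graph is two odometry paths joined by one edge, with all precisions and probabilities equal to one.

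(b) With unrestricted precisions there is no PTAS, even if $G$ is planar and the exchange graph is bipartite with maximum degree 12.

A minor-closed class either excludes some $K_h$ or contains every graph. Thus, for proportional precisions, every such class either has a PTAS or has optimal factor $1-1/e$, unless P = NP.

## V. Conclusion & Future Work

For tree-connectivity with proportional precisions and equally sized observations, the greedy factor of [1] is optimal in general unless P = NP. Excluding any fixed minor raises the attainable factor to $1-\epsilon$.

Three questions remain open. The reduction in Theorem 4(b) uses exponentially different precision ratios, and we do not know whether planar instances with bounded ratios have a PTAS. Our analysis does not cover unequal observation sizes. Finally, the exponent $6/7$ in Theorem 1 may be far from optimal.

## Appendix

**Algorithm 1: Greedy prefix and local search** (parameters $\epsilon$ and $s$).

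1. If $b\le s$, return an optimum found by enumeration.
2. Run $b$ greedy rounds. Let $X$ be the first $q=\lceil\epsilon b\rceil$ observations and $A$ the others. Put $\eta=\epsilon f(X)/b$.
3. While some $A'\subseteq V_{\mathsf x}\setminus X$ satisfies $|A'|=|A|$, $|A'\setminus A|\le s$ and $f_X(A')>f_X(A)+\eta$, replace $A$ by $A'$.
4. Return $X\cup A$.

### A. Tools

**(F1)** [10] For each $a\ge1$, the vertices of a $K_h$-minor-free graph can be partitioned into $a+1$ classes such that deleting any one class leaves treewidth $O_h(a)$.

**(F2)** [11, 12]; see [9, Theorem 1]. For each $r\ge1$, the vertices of an $n$-vertex $K_h$-minor-free graph can be partitioned into $B,V_1,V_2,\dots$ so that $|V_i|\le r$, no edge joins different $V_i$, and
$$|B|+\sum_i|\partial V_i|=O_h(n/\sqrt r).$$
Here $\partial V_i$ is the set of neighbors of $V_i$ outside $V_i$.

**(F3)** (Cauchy interlacing.) Let $\lambda_i$ be the eigenvalues of a form $H\succeq0$ relative to a form $M\succ0$, and let $\phi\ge0$ be nondecreasing. Restricting both forms to a subspace of codimension at most $\beta$ decreases $\sum_i\phi(\lambda_i)$ by an amount in $[0,\beta\phi(\lambda_{\max})]$.

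Since $\prod_i(1+\lambda_i)\ge1+\sum_i\lambda_i$, every objective (1) also satisfies
$$\operatorname{tr}(M^{-1}H_{\{v\}})\le e^{f(v)}-1. \tag{2}$$

### B. Proof of the Separator Theorem

A *reduction* of $G_0$ is a connected weighted graph $\Gamma$ obtained by deleting, contracting and reweighting edges, with loops discarded. Its vertices, called *cells*, partition $P$ into sets that are connected in $G_0$. A candidate joins the cells containing its ends.

For a vector $x\ge0$ of candidate weights, let $\lambda_i$ be the eigenvalues of its Laplacian relative to that of $\Gamma$, on functions modulo constants. Define
$$F_\Gamma(x)=\log\frac{t(\Gamma+x)}{t(\Gamma)}=\sum_i\log(1+\lambda_i),$$
$$D_\Gamma(x)=F_\Gamma(x)-F_\Gamma(x/2)=\sum_i\psi(\lambda_i),\qquad \psi(\lambda)=\log\frac{1+\lambda}{1+\lambda/2}.$$
The function $\psi$ is increasing and satisfies
$$\frac{\lambda}{2(1+\lambda)}\le\psi(\lambda)\le1. \tag{3}$$

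**Lemma 2.** Let $k\ge1$, $0<\delta\le1/2$ and $d=k+D_\Gamma(x)$. Let $\mathcal Y$ be a family of at most $4^k$ vectors $y$ with $0\le y\le x$, containing $x$ and $x/2$. Then $\Gamma$ has a reduction $\Gamma'$ with $O(d/\delta^2)$ cells such that
$$|F_{\Gamma'}(y)-F_\Gamma(y)|\le\delta d\qquad\text{for all }y\in\mathcal Y.$$

**Proof.** We modify the graph at random. Let $\mu$ be its current number of edges, and let $\sigma_y$ be the change in $F(y)$ so far. Stop as soon as $\mu\le\mu_0=\lceil2^{13}d/\delta^2\rceil$ or some $|\sigma_y|$ exceeds $\delta d$. Before stopping, the current value of $D(x)$ is at most $d+2\delta d\le2d$.

*Choosing an edge.* For a current edge $e$, let $\ell(e)$ be its weight times its effective resistance. Let $\ell_y(e)$ be the same quantity after adding the candidates with weights $y$. Rayleigh monotonicity gives $\ell_x\le\ell_y\le\ell$.

Let $L$ and $H$ be the reduced Laplacians of the current graph and of $x$. By (3),
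$$\sum_e\big(\ell(e)-\ell_x(e)\big)=\operatorname{tr}\big(I-L(L+H)^{-1}\big)=\sum_i\frac{\lambda_i}{1+\lambda_i}\le4d.$$
Choose an edge with $\ell-\ell_x\le4d/\mu$.

*Modifying the edge.* Multiplying its weight by $\rho$ multiplies the two tree counts in $F(y)$ by $1+(\rho-1)\ell_y$ and $1+(\rho-1)\ell$. Thus $F(y)$ changes by
$$\log\big(1+\xi(\ell-\ell_y)\big),\qquad \xi=\frac{1-\rho}{1+(\rho-1)\ell}.$$
This includes deletion ($\rho=0$) and contraction ($\rho=\infty$). As $\rho$ increases, $\xi$ decreases continuously from $1/(1-\ell)$ to $-1/\ell$.

Choose $\xi=\pm1/\max(\ell,1-\ell)$ by a fair coin. Both values are attainable, and at least one removes the edge. Deletion occurs only when $\ell\le1/2$, so no bridge is deleted. Each $\sigma_y$ changes by $\log(1\pm z_y)$, where $0\le z_y\le8d/\mu\le1/2$.

*Concentration.* Let $Q$ be the running sum of $(8d/\mu)^2$ over the steps. The process spends at most two steps in expectation at each value of $\mu$. It therefore stops almost surely, and at that time
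$$\mathbb EQ\le128d^2/\mu_0\le\delta^2d/64.$$
So $Q\le\delta^2d/32$ with probability at least $1/2$.

For $|\alpha|\ge1$ and $0\le z\le1/2$,
$$\tfrac12\big[(1+z)^\alpha+(1-z)^\alpha\big]=(1-z^2)^{\alpha/2}\cosh(\alpha\operatorname{artanh}z)\le e^{2\alpha^2z^2}.$$
Hence $\exp(\alpha\sigma_y-2\alpha^2Q)$ is a nonnegative supermartingale starting at one. Take $\alpha=\pm4/\delta$. If the process ends with $Q\le\delta^2d/32$ and $|\sigma_y|>\delta d$, one of these two supermartingales exceeds $e^{3d}$. The probability that this happens for some $y$ is at most $2\cdot4^ke^{-3k}<1/2$.

With positive probability, the process therefore stops with all errors at most $\delta d$. The graph then has at most $\mu_0$ edges and, being connected, at most $\mu_0+1$ cells. ∎

**Proof of Theorem 1.** Every partition has excess at most $k\tau$, so we may assume $k\ge6^7$. Put
$$\delta=k^{-1/7}\le1/6,\qquad J=\lceil\log_2(ke^\tau)\rceil,\qquad\theta_j=2^{1-j}.$$
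Then $\tau\le J=O(\tau+\log k)$. Let $c_S$ be the vector of candidate weights, set to zero outside $\mathsf{edges}(S)$.

*Step 1: Layers.* Start with $\Gamma_0=G_0$. For $j=1,\dots,J$, obtain $\Gamma_j$ by applying Lemma 2 to $\Gamma_{j-1}$ with
$$x=\theta_jc_Z,\qquad\mathcal Y=\{\theta_jc_S:S\subseteq Z\}\cup\{x/2,\ \theta_{J+1}c_Z\}.$$
Let $d_j$ be the value of $d$ in this application, and let $\bar d=\sum_jd_j$. Define the layers $D_j(S)=D_{\Gamma_j}(\theta_jc_S)$ and the remainder $R(S)=F_{\Gamma_J}(\theta_{J+1}c_S)$.

The quantity $F_{\Gamma_{j-1}}(\theta_jc_S)$ is within $\delta d_j$ of $D_j(S)+F_{\Gamma_j}(\theta_{j+1}c_S)$. Telescoping gives
$$\Big|f(S)-\sum_jD_j(S)-R(S)\Big|\le\delta\bar d. \tag{4}$$

Both $x$ and $x/2$ are tracked, so $D_j(Z)\ge d_j-k-2\delta d_j$. Taking $S=Z$ in (4) yields
$$kJ\ge f(Z)\ge(1-3\delta)\bar d-kJ,$$
and hence $\bar d\le4kJ$.

The vector $\theta_{J+1}c_Z$ is tracked at every stage. By (2),
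$$0\le R(S)\le R(Z)\le F_{G_0}(2^{-J}c_Z)+\delta\bar d\le2^{-J}ke^\tau+\delta\bar d\le1+\delta\bar d.$$
Consequently, for all $S\subseteq Z$,
$$\Big|f(S)-\sum_jD_j(S)\Big|\le8Jk^{6/7}+1. \tag{5}$$
The graphs $\Gamma_1,\dots,\Gamma_J$ have $O(\bar d/\delta^2)=O(Jk^{9/7})$ cells in total.

*Step 2: One cut for all layers.* Form a forest whose level-0 nodes are the poses and whose level-$j$ nodes are the cells of $\Gamma_j$. The parent of a node is the cell containing it at the next level. Give mass $J$ to each level-0 node in $Z$, mass zero to the other level-0 nodes, and mass one to every other node. The total mass is $W=O(Jk^{9/7})$.

The *load* of a node is the total mass of its subtree. Call a node *heavy* if its load exceeds $\Theta=Jk^{3/7}$, and *light* otherwise. Every level-0 node is light. Subtrees rooted at one level are disjoint, so each level has at most $W/\Theta=O(k^{6/7})$ heavy nodes.

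Call the maximal light nodes *blocks*. They partition $P$ into connected sets, and their loads sum to at most $W$. Contracting each block in $G$ gives a $K_h$-minor-free graph.

Apply (F1) to this graph with $a=\lceil k^{3/7}\rceil$, and delete the class of least load. What remains has a tree decomposition with bags of size $O_h(a)$. Delete also a centroid bag, so that each remaining component contains at most $k/2$ members of $Z$. The deleted blocks have total load
$$\Lambda\le W/a+O_h(a\Theta)=O_h(Jk^{6/7}).$$
Group the remaining components into two *sides*, each containing at most $2k/3$ members of $Z$. Let $Z_1$ and $Z_2$ be these members, and let $Z_0=Z\setminus(Z_1\cup Z_2)$. No edge of $G$ joins the two sides, and $J|Z_0|\le\Lambda$.

For $j\ge1$, let $B_j$ consist of the heavy cells of $\Gamma_j$ and its light cells inside deleted blocks. Add one arbitrary cell if this set is empty. Then
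$$\sum_j|B_j|\le JW/\Theta+\Lambda+J=O_h(Jk^{6/7}). \tag{6}$$

*Step 3: Additivity.* Every cell of $\Gamma_j$ outside $B_j$ lies in a block on one of the two sides. Restrict the Laplacian forms to functions vanishing on $B_j$. This space is the direct sum of the functions supported on side 1 and those supported on side 2. The two summands are orthogonal for the Laplacian of $\Gamma_j$, because its edges come from $G_0$.

A candidate incident to $Z_1$ touches only cells on side 1 or in $B_j$, and likewise for $Z_2$. No candidate is incident to both sets. The restricted layer is therefore exactly additive on $Z_1$ and $Z_2$. By (F3) and (3),
$$D_j(Z_1)+D_j(Z_2)\le D_j(Z_1\cup Z_2)+2|B_j|.$$
Summing over $j$ and using (5) and (6) gives
$$f(Z_1)+f(Z_2)\le f(Z_1\cup Z_2)+O_h(Jk^{6/7})\le f(Z)+O_h(Jk^{6/7}).$$
Finally, distribute $Z_0$ between the two parts, keeping both sizes at most $2k/3$. This increases the left side by at most $\tau|Z_0|\le\Lambda$. ∎

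### C. Proofs of the Approximation Guarantees

**Lemma 3.** Let $u$ be NMS and let $|A|=|O|$. Suppose $Z=A\cup O$ has a partition into parts of size at most $r$ with $u$-excess at most $\Xi$. Then there are at most $|Z|$ sets $A^j\subseteq Z$, each with $|A^j|=|A|$ and $|A^j\triangle A|\le2r^2$, such that
$$\sum_j\big(u(A^j)-u(A)\big)\ge u(O)-u(A)-\Xi.$$

**Proof.** The imbalances $|O\cap Z_i|-|A\cap Z_i|$ are integers in $[-r,r]$ with sum zero. Order them by taking a negative term when the partial sum is positive, and a nonnegative term otherwise. All partial sums then lie in $(-r,r]$.

If there are more than $2r$ terms, two of the first $2r+1$ partial sums coincide. This gives a group of at most $2r$ parts with total imbalance zero. Remove it and repeat. When at most $2r$ parts remain, they form the last group.

Merge each group into one part $Y_j$. By subadditivity, the excess does not increase. Put $O_j=O\cap Y_j$ and $A^j=(A\setminus Y_j)\cup O_j$. Submodularity gives
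$$u(A^j)+u(Y_j)\ge u(A\cup O_j)+u(O_j).$$
Subtract $u(A)$ and sum over $j$. The claim follows from
$$\sum_j\big(u(A\cup O_j)-u(A)\big)\ge u(Z)-u(A),\qquad\sum_ju(O_j)\ge u(O),\qquad\sum_ju(Y_j)\le u(Z)+\Xi.\quad∎$$

**Proof of Lemma 1.** Set
$$r_0=\lceil C^2/\epsilon^4\rceil,\qquad s_0=2r_0^2,\qquad\tau_0=\frac{\epsilon^2}{4s_0^2},$$
$$r_1=\Big\lceil\big(C(1+1/\tau_0)/\epsilon^2\big)^8\Big\rceil,\qquad s=2r_1^2.$$
Assume $b>s$, so that $q\le2\epsilon b$. Let $g=f_X$, and let $A$ be the final set. Greedy gains are nonincreasing, so every $v\notin X$ satisfies
$$g(v)\le f(X)/q\le\tau:=\mathrm{OPT}/(\epsilon b).$$

By submodularity, an optimum of size $b$ has a subset of size $b-q$ with value at least $(1-q/b)\mathrm{OPT}$. Remove its members in $X$ and pad it from $V_{\mathsf x}\setminus X$. This gives a set $O$ disjoint from $X$ with $|O|=|A|$ and $f(X\cup O)\ge(1-2\epsilon)\mathrm{OPT}$. It suffices to prove $g(O)-g(A)\le6\epsilon\,\mathrm{OPT}$.

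*Case 1: $\tau\ge\tau_0$.* Apply (D1) to $Z=A\cup O$ with $r=r_1$. The excess is at most $\epsilon^2\tau b=\epsilon\,\mathrm{OPT}$. Lemma 3 and the stopping rule give
$$g(O)-g(A)\le\epsilon\,\mathrm{OPT}+2b\eta\le3\epsilon\,\mathrm{OPT}.$$

*Case 2: $\tau<\tau_0$.* We linearize at $A$. Write $M_S=M+H_{X\cup S}$ and define the NMS function
$$u(S)=\sum_{e\in\mathsf{edges}(S)\setminus\mathsf{edges}(X)}\operatorname{tr}(M_A^{-1}H_e).$$
Since $M_A\succeq M_\varnothing$, inequality (2) gives $u(v)\le e^\tau-1\le2\tau$. Concavity of $\log\det$ gives
$$g(O)-g(A)\le u(O)-u(A).$$

Suppose $|A'\triangle A|\le s_0$. The matrix $M_A^{-1/2}(M_{A'}-M_A)M_A^{-1/2}$ has trace $u(A')-u(A)$ and nuclear norm at most $2\tau s_0\le1/2$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
$$u(A')-u(A)\le g(A')-g(A)+4\tau^2s_0^2\le g(A')-g(A)+\epsilon^2\tau.$$

Apply (D2) to $Z=A\cup O$ with $r=r_0$. Partition $Z$ into the remaining components and the at most $\epsilon^2b$ deleted vertices, each taken alone. Distinct components share no candidate, so the $u$-excess is at most $2\tau\epsilon^2b$. Lemma 3 and the stopping rule now give
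$$u(O)-u(A)\le2\tau\epsilon^2b+2b(\eta+\epsilon^2\tau)\le6\epsilon\,\mathrm{OPT}.\quad∎$$

**Proof of Theorem 2.** By Lemma 1 and Section IV-B, it suffices to prove $O_h(1)$-divisibility. Property (D2) follows from (F2).

For (D1), note that $f_X$ is the tree gain for the prior $G_0+\mathsf{edges}(X)$, and the pose graph is unchanged. Split $Z$ recursively by Theorem 1 until all parts have size at most $r$. The final excess is the sum of the excesses of the splits.

Splitting a set of size $k$ costs $O_h((\tau+1)k^{7/8})$, which is $O_h((\tau+1)k^{-1/8})$ per member. The sizes of the split sets containing a given member decrease geometrically and all exceed $r$. Each member is therefore charged $O_h((\tau+1)r^{-1/8})$ in total. ∎

**Proof of Corollary 1.** Assume $h\ge4$. Replace each candidate of weight $c$ by a path of three edges of weight $3c$. Put the outer two edges in the prior and keep the middle one as a candidate. The series law shows that all gains are unchanged, and subdivision creates no $K_h$ minor. The new exchange graph is a matching, so selecting an observation selects one edge. Apply Theorem 2. ∎

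**Proof of Theorem 3.** We prove $O_\Delta(1)$-divisibility. Fix $X,Z,\tau,r$ as in Definition 3, and discard the candidates outside $\mathsf{edges}(X\cup Z)$. The remaining drawing has $O_\Delta(b)$ candidates and crossings.

*Eliminating poses.* Root a spanning tree of $G_0$. Let $T$ contain $Z$ and the ends of all remaining candidates, all non-tree prior edges and all crossed edges. Close $T$ under least common ancestors, which at most doubles its size. Then $|T|=O_\Delta(b)$. Each component of $G_0-T$ has at most two neighbors in $T$ and meets no crossed edge.

Take the Schur complement of $M+H_X$ onto $T$. This leaves $f_X$ unchanged on subsets of $Z$. New off-diagonal blocks arise only between the two neighbors of an eliminated component, and the corresponding edge can be drawn along an uncrossed path through that component. So the Schur complement and the remaining candidates are supported on a graph $G_T$ with $O_\Delta(b)$ vertices and crossings.

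*Dividing the graph.* Turn each crossing into a vertex and apply (F2), obtaining $B^0,V_1,V_2,\dots$. Let $B$ consist of $B^0\cap T$ and the ends of every edge that has a crossing in $B^0$. Put $T_i=(V_i\cap T)\setminus B$.

An edge of $G_T$ with an end in $T_i$ has no crossing in $B^0$, so its other end lies in $V_i\cup\partial V_i$. The sets $T_i$ are therefore mutually nonadjacent. Their neighborhoods in $G_T$ satisfy $\partial T_i\subseteq\partial V_i\cup(V_i\cap B)$, and hence
$$|B|+\sum_i|\partial T_i|=O_\Delta(b/\sqrt r).$$
This proves (D2).

*Bounding the excess.* Partition $Z$ into the sets $Z_i=Z\cap T_i$ and the singletons of $Z\cap B$. Let $g_i$ be the gain of $Z_i$ computed from the principal submatrices on $T_i$. Deleting the coordinates of $B$ makes the matrices block diagonal, so (F3) gives $\sum_ig_i\le f_X(Z)$.

Deleting only the coordinates of $\partial T_i$ already isolates $T_i$. By (2), the eigenvalues in the gain of $Z_i$ satisfy $1+\lambda\le re^\tau$. A second use of (F3) gives
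$$f_X(Z_i)\le g_i+6|\partial T_i|(\tau+\log r).$$
The singletons contribute at most $\tau|B|$. The excess is thus $O_\Delta(b(\tau+\log r)/\sqrt r)$, which implies (D1). ∎

### D. Proofs of Hardness

**Proof of Theorem 4(a).** Feige's construction [13, Section 5] shows the following for each fixed $\epsilon>0$. Given $b$ and sets $S_1,\dots,S_n\subseteq\{1,\dots,U\}$, each of size $U/b$, it is NP-hard to distinguish two cases: some $b$ sets cover all elements, or every $b$ sets cover at most $(1-1/e+\epsilon)U$ elements.

Put $N=(4Un)^{\lceil1/\epsilon\rceil}$. Robot 1 has a path of $n$ poses. Robot 2 has a path containing segments $0,\dots,U$ of $n$ poses each, with consecutive segments joined by a corridor of $N$ edges. One prior edge joins robot 1 to segment 0. Whenever $j\in S_i$, a candidate joins pose $i$ of robot 1 to pose $i$ of segment $j$. All weights are one, so $t(G_0)=1$.

Each observation of robot 2 has one candidate and can be replaced by its neighbor without loss. Consider a set $S$ of at most $b$ observations of robot 1, whose sets cover $x$ elements. It selects at most $U$ candidates.

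Choose one selected candidate into each covered segment. Adding these to $G_0$, and deleting any one edge from the corridor before each covered segment, gives a spanning tree. Hence $f_{\rm tree}(S)\ge x\log N$.

For an upper bound, add the selected candidates one at a time. Each multiplies the tree count by one plus the current effective resistance between its ends. This factor is at most $|P|\le4UnN$ for the first candidate into a segment, and at most $2n$ for later ones. Therefore
$$x\le\frac{f_{\rm tree}(S)}{\log N}\le x+\frac{U\log(4Un)}{\log N}\le x+\epsilon U.$$
The optimum divided by $\log N$ is at least $U$ in the first case and at most $(1-1/e+2\epsilon)U$ in the second. Since $f_{\rm WST}=3f_{\rm tree}$ and $\epsilon$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4(b).** Maximum independent set in connected cubic graphs has no PTAS unless P = NP [14]. A cubic graph has arboricity two, so split its edges into forests $F_1$ and $F_2$. Add pendant edges until each original vertex has degree three in each forest.

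A planar graph can be drawn in polynomial time, without crossings, with prescribed vertex positions and linearly many bends per edge [15]. We may therefore draw both forests with polynomially many crossings, all between edges of different forests.

Replace each edge by two disjoint prior paths, called *wires*, which run alongside it and stop just short of its ends. Crossing wires share a pose. Each original vertex becomes a pose, joined to its 12 adjacent wire ends by candidates of probability one. Place a prior edge parallel to each candidate. The pose graph is planar, the prior graph is connected, and the exchange graph is a disjoint union of stars.

Let channel 1 be translation and channel 2 be rotation. In channel $i$, give weight one to the wires of $F_i$ and to the candidates leading to their ends. Give all other edges weight $\zeta=2^{-30E}$, where $E$ is the number of edges of $G$.

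If the unit-weight edges of a connected spanning subgraph form $\kappa$ components, its tree count lies between $\zeta^{\kappa-1}$ and $2^E\zeta^{\kappa-1}$. So the gain in a channel, divided by $\log(1/\zeta)$, is within $1/30$ of the decrease in $\kappa$.

A wire end has only one candidate, so we may assume that a solution $S$ consists of original vertices. In channel $i$ it adds $6|S|$ unit-weight edges. Because $F_i$ is a forest, these create exactly one independent cycle for each of the $e_i(S)$ edges of $F_i$ inside $S$. Thus
$$\left|\frac{f_{\rm WST}(S)}{\log(1/\zeta)}-\big(18|S|-2e_1(S)-e_2(S)\big)\right|\le\frac1{10}.$$

Try every budget $b$. When $b$ is the independence number, a $(1-\epsilon)$-approximate solution satisfies
$$|S|-e_1(S)-e_2(S)\ge(1-18\epsilon)b-\tfrac15.$$
Deleting one end of each edge inside $S$ leaves an independent set at least this large. Bounded values of $b$ can be handled by enumeration, so a PTAS for these instances would give one for independent set in cubic graphs. ∎
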